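# When Is Modular Conformal Calibration Optimal? A Classification of Calibration Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Recalibration methods are designed to achieve calibration, but they are compared with proper scoring rules. We determine when these two objectives agree. In modular conformal calibration, a calibration score is composed with the monotone map that makes the result calibrated. We call a scoring rule *safe* for the calibration score if this map always minimizes the expected score. Under mild regularity conditions, we show that the logarithmic score is the only safe rule unless the calibration score is, after a change of variables, a location–scale score or one of two degenerate types. For quantile predictors, three distinct predictions already exclude every other rule. We also bound the price of calibration for unsafe rules. For the continuous ranked probability score (CRPS), the worst-case ratio of regrets is exactly $(1+\kappa)^2/(4\kappa)$, where $\kappa$ measures how much the scale of the predictions varies.

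## 1 Introduction

A user of a recalibration method expects the returned model to be calibrated and to predict at least as well as before. For binary labels these goals agree. Replacing a predicted probability by the conditional frequency of the label is optimal for all proper scoring rules at once.

In regression, *modular conformal calibration* (MCC; Marx et al., 2022) turns a point, interval, quantile, distribution or ensemble predictor into a calibrated distribution predictor. Each prediction type comes with a *calibration score*. The calibration guarantee is the same for all of them, but in the experiments of Marx et al., log-likelihood and CRPS favor different algorithms. So we ask: *for which calibration scores, and which scoring rules, is calibrating the same as optimizing?*

Our main contributions are:

1. We bound the worst-case price of calibration above and below by a single distortion parameter. The CRPS attains the lower bound for every calibration score (Theorem 1).
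2. We classify the calibration scores that have a safe rule other than the logarithmic score, and those that have a safe rule resembling the CRPS (Theorem 2). The main step is a classification of path-connected groups of homeomorphisms of the line (Theorem 3).
3. We determine the safe rules for each prediction type of Marx et al. We also show that isotonic calibration is guaranteed not to hurt only under the logarithmic score.

## 2 Background

Let $\mathcal P$ be the set of continuous CDFs on $\mathbb R$, identified with their laws and given the weak topology. Let $\mathbb H$ be the group of increasing homeomorphisms of $\mathbb R$, with locally uniform convergence. The label $Y$ has conditional CDF $P_X\in\mathcal P$ given the features $X$.

**Recalibration.** A base predictor $f$ takes values in a prediction space $\mathcal R$. A *calibration score* is a continuous map $\varphi:\mathcal R\times\mathbb R\to\mathbb R$ with $\varphi_r:=\varphi(r,\cdot)\in\mathbb H$ for every $r$. Scores onto a fixed open interval, such as $(0,1)$, are included by identifying that interval with $\mathbb R$.

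MCC predicts the CDF $q\circ\varphi_{f(x)}$, where $q$ interpolates the empirical CDF of held-out scores. Exactly one $q\in\mathcal P$ makes $q(\varphi_{f(X)}(Y))$ uniform, namely the CDF of the score,
$$G=\mathbb E\,G_X,\qquad G_X:=P_X\circ\varphi_{f(X)}^{-1}.$$
We study this population target, and return to finite samples in Section 5.

**Scoring rules.** We describe a proper scoring rule by the excess expected score $d(P,Q)$ of predicting $Q$ when the label has law $P$.

**Definition 1.** A *divergence* is a map $d:\mathcal P^2\to[0,\infty]$ with $d(P,P)=0$ and the following properties.

- **(D1)** For every random $P\in\mathcal P$ with mean $\bar P$, and every $Q\in\mathcal P$,
$$\mathbb E\,d(P,Q)=\mathbb E\,d(P,\bar P)+d(\bar P,Q).$$
- **(D2)** $d$ is jointly lower semicontinuous.
- **(D3)** For at least one $Q$, both $d(Q^-,Q)$ and $d(Q^+,Q)$ are finite, where $Q^-$ and $Q^+$ are $Q$ conditioned to lie below and above a median.

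It is *strict* if $d(P,Q)>0$ whenever $P\ne Q$.

Property (D1) expresses that an expected score is linear in the law of the label. The other two are regularity conditions. No differentiability is assumed.

**Example 1.** The logarithmic score gives $\mathrm{KL}(P,Q)$, which we measure in bits. The CRPS gives $\int(P-Q)^2\,dy$. In terms of characteristic functions, the divergences
$$d^{(\beta)}(P,Q)=\int|\hat P(\xi)-\hat Q(\xi)|^2\,|\xi|^{-\beta}\,d\xi$$
correspond to the quadratic score ($\beta=0$), the kernel score with logarithmic kernel ($\beta=1$) and the energy scores ($1<\beta<3$). For these integrals, (D1) holds pointwise, (D2) is Fatou's lemma, and (D3) holds with $Q$ uniform.

**Related Work.** Recalibration through the probability integral transform is due to Diebold et al. (1999) and Kuleshov et al. (2018), and Vovk et al. (2020) give a conformal version. Graziani et al. (2019) show that it improves the logarithmic score. The closest work is the preprint arXiv:2612.43267. It shows that the CRPS-optimal map is a scale-weighted one, and gives an example in which recalibration improves the logarithmic score and worsens the CRPS. We find the exact worst case of this effect and treat all divergences and calibration scores.

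Jiao et al. (2014) and Harremoës (2017) characterize KL among Bregman divergences by sufficiency, a hypothesis that allows outcomes to be permuted. Only increasing maps are available here, so we prove the version we need. Giblin and Markovic (2006) classify transitive groups of circle homeomorphisms that contain a path. Theorem 3 is a counterpart for the line. It follows their strategy of studying successive point stabilizers.

## 3 The Price of Calibration

### 3.1 Warm-up

We start with an example of the kind given in arXiv:2612.43267. Let $X$ be uniform on $\{1,2\}$, and let the base predictions be $N(0,1)$ and $N(0,k^2)$. Suppose the z-score has conditional CDFs $\Phi+ku$ and $\Phi-u$, where $\Phi$ is the standard normal CDF and $u$ is a small smooth bump.

The base predictor has excess CRPS $\frac12(k^2+k)\|u\|_2^2$. Recalibration replaces $\Phi$ by $G=\Phi+\frac{k-1}2u$, which has excess CRPS $\frac18(k+1)^3\|u\|_2^2$. The ratio is
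$$K(k):=\frac{(1+k)^2}{4k}.$$
Calibration weights the two groups equally, while the CRPS weights them by their scale. We show next that unequal weighting is the only obstruction, for any scoring rule.

### 3.2 Price and Distortion

The *regret* of $q\in\mathcal P$ is
$$\mathrm{Reg}(q)=\mathbb E\,d(P_X,\,q\circ\varphi_{f(X)})=\mathbb E\,d_{f(X)}(G_X,q),$$
where $d_r(A,B):=d(A\circ\varphi_r,B\circ\varphi_r)$ is again a divergence.

**Definition 2.** The *price* $\rho$ is the least constant $\ge1$ such that $\mathrm{Reg}(G)\le\rho\,\mathrm{Reg}(q)$ for every data distribution, base predictor and $q\in\mathcal P$. The *distortion* $\kappa$ is the least constant $\ge1$ such that $d_r\le\kappa\,d_{r'}$ for all $r,r'$. Each is $\infty$ if no such constant exists. We call $d$ *safe* for $\varphi$ if $\rho=1$.

The *transition maps* of $\varphi$ are the homeomorphisms $\varphi_r^{-1}\circ\varphi_{r'}$. They match labels that receive equal scores under two predictions.

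**Theorem 1.** *For every calibration score and every divergence,*
$$\frac{(1+\kappa)^2}{4\kappa}\le\rho\le\kappa^2 .$$
*For the CRPS the first inequality is an equality, and $\kappa$ is the supremum of the Lipschitz constants of the transition maps.*

All proofs are in Appendix A. The lower bound uses only features that take two values.

Let $\Gamma\le\mathbb H$ be the group generated by the transition maps. By Theorem 1,
$$d\text{ is safe}\iff d(P\circ g,Q\circ g)=d(P,Q)\quad\text{for all }P,Q\in\mathcal P,\ g\in\Gamma.\tag{1}$$
Applying (D2) to $g$ and to $g^{-1}$ extends this invariance to every $g$ in the closure $\bar\Gamma$.

## 4 Choosing a Calibration Score

### 4.1 The Classification

By (1), KL is always safe. Whether anything else is safe depends on the form of the score.

**Definition 3.** Consider representations $\varphi_r=\psi\circ h_r\circ T$ with $\psi,T\in\mathbb H$ independent of $r$. The score is

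- *additive* if the $h_r$ can be taken to be translations;
- *location–scale* if they can be taken to be affine;
- *periodic* if they can be taken to satisfy $h_r(y+1)=h_r(y)+1$;
- *anchored* if they can be taken to satisfy $h_r(0)=0$.

We say that $d$ *vanishes at small scales* if $d(P_n,Q_n)\to0$ whenever the supports of $P_n$ and $Q_n$ shrink to a common point. The CRPS and kernel scores with continuous kernels have this property.

**Theorem 2.** *Let the prediction space be path-connected.*

*(a) If $\varphi$ is not location–scale, periodic or anchored, then the safe divergences are exactly the multiples $c\cdot\mathrm{KL}$, $0\le c<\infty$.*

*(b) If $\varphi$ is of one of these three types, then some strict divergence that is not a multiple of KL is safe.*

*(c) There is a safe strict divergence that vanishes at small scales if and only if $\varphi$ is additive.*

Here $0\cdot\infty=0$. Part (a) follows from the next two statements.

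**Theorem 3.** *Every path-connected subgroup of $\mathbb H$ has a common fixed point, commutes with a fixed-point-free element of $\mathbb H$, is conjugate to a group of affine maps, or is dense in $\mathbb H$.*

**Proposition 1.** *A divergence invariant under all of $\mathbb H$ is a multiple of KL.*

There is a simple *crossing test* for case (a). Two distinct affine maps agree at no more than one point. Two periodic maps agree nowhere, or on a set that is unbounded above. So (a) applies if the score is not anchored and some two functions $\varphi_r,\varphi_{r'}$ have a set of agreement that contains two points and is bounded above.

### 4.2 The Prediction Types

Table 1 applies these results to the scores of Marx et al. None of them is anchored, because predictions can be translated.

| Prediction | Calibration score | Safe divergences |
|---|---|---|
| Point | residual | translation-invariant ones |
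| Interval | residual divided by width | affine-invariant ones |
| Distribution | z-score, or cdf of a Gaussian | affine-invariant ones |
| Ensemble | sum of z-scores | affine-invariant ones |
| Two or more quantiles | piecewise linear | multiples of KL |
| Distribution | cdf, Student $t$ or unrestricted | multiples of KL |
| Ensemble | sum of two or more Gaussian cdfs | multiples of KL |

*Table 1. Safe divergences when all predictions of the given type are allowed.*

**Point Prediction.** Here $\Gamma$ is the translation group, so every rule in Example 1 is safe.

**Interval Prediction.** For the interval score and the z-score, $\Gamma$ is the affine group. Thus KL and $d^{(1)}$ are safe, and the CRPS is not. If the predicted widths are restricted to $[s,\kappa s]$, the CRPS price is exactly $K(\kappa)$. This is $9/8$ for $\kappa=2$ and about $25.5$ for $\kappa=100$.

**Quantile Prediction.** Given predicted quantiles $r_1<\dots<r_m$ at levels $\alpha_1<\dots<\alpha_m$, the score interpolates the points $(r_j,\alpha_j)$ linearly and has slope one outside $[r_1,r_m]$. Changing only $r_m$ gives two score functions that agree exactly on $(-\infty,r_{m-1}]$. The crossing test therefore applies for every $m\ge2$. In fact, three predictions are enough.

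**Corollary 1.** *Let $m=2$ and $\Delta=\alpha_2-\alpha_1$. If $\mathcal R$ consists of the three predictions $(0,\Delta)$, $(\Delta,2\Delta)$ and $(0,2\Delta)$, then only multiples of KL are safe. No calibration score with just two predictions has this property.*

The transition group of these three predictions is Thompson's group $F$.

**Distribution and Ensemble Prediction.** Two centered Student $t$ CDFs with different degrees of freedom can be scaled to agree at $0$ and $1$. Their tails differ, so the crossing test applies. The same argument compares a Gaussian with a scale mixture of Gaussians, which covers sums of Gaussian cdf scores. A sum of z-scores is affine in $y$.

## 5 Consequences for Existing Algorithms

Safety compares the calibrated map with every other map. For isotonic calibration, comparison with the base predictor already forces the same conclusion. Let $f[x]\in\mathcal P$ be a distribution predictor such that $f[X](Y)$ has a continuous CDF $C$. The population version of isotonic calibration returns $C\circ f[x]$.

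**Corollary 2.** *This operation does not increase the expected divergence, for all such predictors and data distributions, if and only if $d$ is a multiple of KL.*

Our lower bounds also apply to the algorithms run on data. Marx et al. call an interpolation algorithm *$\lambda$-accurate* if it maps the $i$-th smallest of $n$ scores to within $\lambda/(n+1)$ of $i/(n+1)$.

**Proposition 2.** *Let $q_n\in\mathcal P$ be the output of an $o(n)$-accurate interpolation algorithm on $n$ i.i.d. scores. Then $\liminf_n\mathrm{Reg}(q_n)\ge\mathrm{Reg}(G)$ almost surely.*

So neither more data nor smoother interpolation removes the price.

## 6 Discussion

The calibration score determines which scoring rules recalibration optimizes. Residuals serve all translation-invariant rules. Adapting the scale leaves only the affine-invariant rules, and adapting the shape typically leaves only the logarithmic score. A user who cares about the CRPS can control the price by limiting the range of predicted scales.

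Our results have three limitations. First, Definition 1 excludes rules that are not weakly lower semicontinuous, such as the Dawid–Sebastiani score and the pinball loss at a single level. Second, safety concerns the population target, and a particular interpolation algorithm may add regret of its own. Third, we do not know whether the upper bound $\kappa^2$ can be improved.

## A Proofs

### A.1 Price and Distortion

**Lemma 1.** *Let $d$ be a divergence and $A,B\in\mathcal P$. Put $P_t=(1-t)A+tB$ and $\delta(t,s)=d(P_t,P_s)$.*

*(i) $d(B,A)=\sup_{0<s<t<1}\delta(t,s)$.*

*(ii) If $d(B,A)<\infty$, then $\delta$ is finite on $(0,1)^2$.*

*(iii) If $\delta$ is finite on $(0,1)^2$, there is a locally finite measure $\mu$ on $(0,1)$ such that, whenever $s$ is not an atom of $\mu$,*
$$\delta(t,s)=\int_{u\text{ between }s\text{ and }t}|t-u|\,d\mu(u).$$
*Moreover $d(B,A)=\int(1-u)\,d\mu(u)$.*

*Proof.* For $u=wt+(1-w)s$ with $0<w<1$, (D1) gives
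$$w\,\delta(t,s)=w\,\delta(t,u)+(1-w)\,\delta(s,u)+\delta(u,s).$$
So $\delta$ does not increase when either argument moves toward the other. With (D2), this gives (i).

If $\delta(1,0)<\infty$, the identity also shows that $\delta(0,u)<\infty$ for $u<1$. Monotonicity then gives (ii).

For (iii), (D1) shows that $E=\delta(\cdot,\frac12)$ is convex and that $E-\delta(\cdot,s)$ is affine. This affine function lies below $E$ and touches it at $s$. Taylor's formula with $\mu=E''$ gives the first identity. The second follows from (i) by monotone convergence. ∎

**Proof of Theorem 1.**

*Upper bound.* Fix $r_0$. Applying (D1) to $d_{r_0}$ in the middle step,
$$\mathrm{Reg}(G)\le\kappa\,\mathbb E\,d_{r_0}(G_X,G)\le\kappa\,\mathbb E\,d_{r_0}(G_X,q)\le\kappa^2\,\mathrm{Reg}(q).$$

*Lower bound.* Assume $\rho<\infty$, and let $k\ge1$ solve $K(k)=\rho$. Fix $r_1,r_2,A,B$ with $d_{r_1}(B,A)<\infty$. We must show that $d_{r_2}(B,A)\le k\,d_{r_1}(B,A)$.

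Define $\delta_i$ from $d_{r_i}$ as in Lemma 1. With probability $w$, let the prediction be $r_1$ and the score have law $P_a$. Otherwise let the prediction be $r_2$ and the score have law $P_b$. Then $G=P_m$ with $m=wa+(1-w)b$. For $a,b,v\in(0,1)$, comparison with $q=P_v$ gives
$$w\delta_1(a,m)+(1-w)\delta_2(b,m)\le\rho\,\big[w\delta_1(a,v)+(1-w)\delta_2(b,v)\big].\tag{2}$$
By Lemma 1(ii), $\delta_1$ is finite on $(0,1)^2$. Taking $v=b$ shows that $\delta_2$ is too. Let $\mu_1,\mu_2$ be the measures from Lemma 1(iii).

Let $\omega\ge0$ be continuous with compact support in $(0,1)$, and put $M_i=\int\omega\,d\mu_i$. Fubini's theorem and uniform continuity give
$$\lim_{h\downarrow0}\frac2{h^2}\int\omega(x)\,\delta_i(x+\alpha h,x+\beta h)\,dx=(\alpha-\beta)^2M_i .$$
Use (2) with $w=\frac12$, $a=x-h$, $b=x+h$ and $v=x+\theta h$. Integrating against $\omega$ and letting $h\to0$,
$$M_1+M_2\le\rho\,\big[(1+\theta)^2M_1+(1-\theta)^2M_2\big].$$
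If $M_1+M_2>0$, the choice $\theta=(M_2-M_1)/(M_1+M_2)$ yields $(M_1+M_2)^2\le4\rho M_1M_2$. In all cases, then, $M_2\le kM_1$. Hence $\mu_2\le k\mu_1$, and Lemma 1(iii) gives the claim.

*The CRPS.* Here $d_r(A,B)=\int(A-B)^2d\nu_r$, where $\nu_r$ is the image of Lebesgue measure under $\varphi_r$. Every compactly supported Lipschitz function is a multiple of some $A-B$. So $d_r\le\kappa d_{r'}$ if and only if $\nu_r\le\kappa\nu_{r'}$, that is, if and only if $\varphi_r^{-1}\circ\varphi_{r'}$ is $\kappa$-Lipschitz.

It remains to prove $\rho\le K(\kappa)$ when $\kappa<\infty$. Let $a_r(s)$ be the upper limit of $\nu_r(I)/\nu_{r_0}(I)$ along the dyadic intervals $I$ containing $s$. This is a version of $d\nu_r/d\nu_{r_0}$, and $a_r\le\kappa a_{r'}$ everywhere.

Fix $s$ and write $a=a_{f(X)}(s)$, $V=G_X(s)-G(s)$ and $b=1/\mathbb E[1/a]$. Since $\mathbb EV=0$, the Cauchy–Schwarz inequality gives
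$$(\mathbb E[aV])^2=(\mathbb E[(a-b)V])^2\le\mathbb E[aV^2]\;\mathbb E\frac{(a-b)^2}{a}=\mathbb E[aV^2]\,(\mathbb Ea-b).$$
Therefore, for every real $t$,
$$\mathbb E[a(V-t)^2]\ge\mathbb E[aV^2]-\frac{(\mathbb E[aV])^2}{\mathbb Ea}\ge\frac{\mathbb E[aV^2]}{\mathbb E[a]\,\mathbb E[1/a]}\ge\frac{\mathbb E[aV^2]}{K(\kappa)}.$$
The last step is the Kantorovich inequality: $\mathbb E[a]\,\mathbb E[1/a]\le K(\kappa)$ when $a$ takes values in an interval $[\ell,\kappa\ell]$. This is the classical comparison of ordinary and weighted least squares. Take $t=q(s)-G(s)$ and integrate against $\nu_{r_0}$. ∎

### A.2 Path-Connected Groups

We use three classical theorems.

- **Mazurkiewicz–Moore–Menger** (Kuratowski, 1968, §50). A connected, locally connected, completely metrizable space is path-connected and locally path-connected.
- **Mountain climbing** (Whittaker, 1966). Let $v_1,v_2:[0,1]\to[0,1]$ be continuous and piecewise linear, and fix $0$ and $1$. Then $v_1\circ\sigma_1=v_2\circ\sigma_2$ for some continuous $\sigma_1,\sigma_2:[0,1]\to[0,1]$ fixing $0$ and $1$.
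- **Hölder–Solodov** (Ghys, 2001, §6; Navas, 2011, §2.2). Suppose $N\le\mathbb H$ has no common fixed point and each nonidentity element has at most one fixed point. Then there are a nonconstant nondecreasing $T:\mathbb R\to\mathbb R$ and a homomorphism $\theta$ from $N$ to the increasing affine maps with $T\circ g=\theta(g)\circ T$. If $N$ acts freely, the $\theta(g)$ can be taken to be translations.

Suppose that $N$ in the last theorem is transitive. The set where $T$ jumps and the set where it is locally constant are invariant proper subsets of $\mathbb R$, so both are empty. Thus $T$ is a homeomorphism onto an invariant open interval. If $N$ acts freely, this interval is preserved by a nonzero translation and equals $\mathbb R$. If $N$ is transitive on increasing pairs, the interval is again $\mathbb R$, because the affine maps preserving a proper open interval act freely on it. In that case $N$ is conjugate to the full group of increasing affine maps.

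**Lemma 2.** *Let a connected, locally connected Polish group $\Lambda$ act continuously on $\mathbb R$. Then each stabilizer $\Lambda_x$ is a connected, locally connected Polish group.*

*Proof.* The stabilizer is closed, hence Polish. Let $(p_t)_{t\in[0,1]}$ be a path from the identity to an element of $\Lambda_x$, contained in a set $U\subset\Lambda$. We claim that its endpoints lie in a connected subset of $\Lambda_x\cap UU^{-1}U$.

Put $v(t)=p_tx$ and $Z=\{t:v(t)=x\}$. Let $(a,b)$ be a component of $[0,1]\setminus Z$. On it $v-x$ has constant sign. Let $m$ maximize $|v-x|$ there.

Approximate $v$ by piecewise linear interpolants $v_n$ whose nodes include $a,m,b$. Mountain climbing gives a path in $[a,m]\times[m,b]$, from the point $(a,b)$ to the point $(m,m)$, on which $v_n(s)=v_n(t)$. A subsequential Hausdorff limit of these paths is a connected compact set that contains both points and on which $v(s)=v(t)$. Its image $C_{ab}$ under
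$$(s,t)\mapsto p_a\,p_s^{-1}\,p_t$$
is a connected subset of $\Lambda_x\cap UU^{-1}U$ containing $p_b$ and $p_a$.

Let $C$ be the union of $\{p_t:t\in Z\}$ and all the sets $C_{ab}$, and let $\chi:C\to\{0,1\}$ be continuous. If $t\mapsto\chi(p_t)$ took both values on the compact set $Z$, a closest pair of times with different values would be the endpoints of a component $(a,b)$. This is impossible because $C_{ab}$ is connected. So $\chi$ is constant, which proves the claim.

Taking $U=\Lambda$ shows that $\Lambda_x$ is connected. Taking for $U$ small path-connected neighborhoods of the identity shows that, in $\Lambda_x$, every neighborhood of the identity contains a connected neighborhood of the identity. By translation, components of open sets are open, which is local connectedness. ∎

**Proof of Theorem 3.** Let $\Gamma\le\mathbb H$ be path-connected. Let $\Lambda$ be the group of continuous paths $p:[0,1]\to\bar\Gamma$ with $p(0)=\mathrm{id}$, under pointwise composition and with the compact-open topology. It is Polish because $\mathbb H$ is. The contraction $p\mapsto p(s\,\cdot)$, $s\in[0,1]$, shows that it is connected and locally connected.

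The group $\Lambda$ acts on $\mathbb R$ through $p(1)$. Its image in $\mathbb H$ lies between $\Gamma$ and $\bar\Gamma$, so it suffices to classify this image.

For finite $A\subset\mathbb R$, let $\Lambda_A$ be the pointwise stabilizer of $A$. Let $\mathrm{cl}(A)\supset A$ be the closed set of points fixed by $\Lambda_A$. Then $\mathrm{cl}(gA)=g\,\mathrm{cl}(A)$, and $A'\subset\mathrm{cl}(A)$ implies $\mathrm{cl}(A')\subset\mathrm{cl}(A)$.

By Lemma 2 and induction, $\Lambda_A$ is path-connected, so its orbits are intervals. A nontrivial orbit is open, since an endpoint belonging to it would be fixed. Hence
$$\Lambda_A\text{ is transitive on each component of }\mathbb R\setminus\mathrm{cl}(A).\tag{3}$$

We also have the exchange property familiar from matroid theory:
$$y\in\mathrm{cl}(A\cup\{x\})\setminus\mathrm{cl}(A)\implies x\in\mathrm{cl}(A\cup\{y\}).\tag{4}$$
Indeed, $gx\mapsto gy$ for $g\in\Lambda_A$ is a well-defined equivariant map onto the open interval $\Lambda_Ay$. If $x\notin\mathrm{cl}(A\cup\{y\})$, then by (3) the fiber over $y$ contains an open interval. By equivariance, so does every fiber. This gives uncountably many disjoint open intervals, which is impossible.

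Let $k\in\{0,1,\dots,\infty\}$ be the least size of a finite set $A$ with $\mathrm{cl}(A)\ne A$. By (3) and induction, $\Lambda$ is transitive on increasing $j$-tuples for every finite $j\le k$.

*Case $k=0$.* There is a common fixed point.

*Case $k=\infty$.* Any element of $\mathbb H$ can be matched on any finite grid. By monotonicity, the image is dense.

*Case $k=1$.* Choose $y\in\mathrm{cl}(\{x\})$ with $y\neq x$. By (4), $\Lambda_x=\Lambda_y$. So $\tau(gx)=gy$ defines a bijection of $\mathbb R$ that commutes with $\Lambda$ and has no fixed point.

Given $x'>x$, take a path $(g_t)$ in $\Lambda$ with $g_0x=x$ and $g_1x=x'$. After discarding the part before the last visit to $x$, we have $g_tx>x$ for $t>0$. For these $t$, the point $\tau(g_tx)=g_ty$ moves continuously and avoids $y$. So $\tau$ maps $(x,x']$ to one side of $y$, and hence maps all of $(x,\infty)$ to one side of $y$. By equivariance, $\tau$ is strictly monotone. A monotone bijection of $\mathbb R$ without fixed points is an increasing homeomorphism.

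*Case $2\le k<\infty$.* Take $|A|=k$ and $y\in\mathrm{cl}(A)\setminus A$. By (4) and the minimality of $k$, each point of $A\cup\{y\}$ lies in $\mathrm{cl}$ of the other $k$ points. By transitivity on $k$-tuples, it follows that for every $k$-set $A'$, the set $\mathrm{cl}(A')$ meets all $k+1$ components of $\mathbb R\setminus A'$.

Suppose $\mathbb R\setminus\mathrm{cl}(A)$ has a component $W$. Since $k\ge2$, we can choose a $k$-set $A'\subset\mathrm{cl}(A)$ containing the finite endpoints of $W$. Then $W$ is a component of $\mathbb R\setminus A'$, so it meets $\mathrm{cl}(A')\subset\mathrm{cl}(A)$, a contradiction. Thus $\mathrm{cl}(A)=\mathbb R$, and in the image of $\Lambda$ only the identity has $k$ fixed points.

If $k=2$, the Hölder–Solodov theorem conjugates the image to the affine group.

If $k\ge3$, let $N$ be the image of the stabilizer of a set of $k-2$ points. Consider the two open rays to the left and right of this set. On each ray, $N$ is faithful and transitive on increasing pairs, and its nonidentity elements have at most one fixed point. Both actions are therefore conjugate to that of the full affine group. In the affine group, the elements with exactly one fixed point are those outside the commutator subgroup. So an element of $N\setminus[N,N]$ fixes a point in each ray, and has $k$ fixed points in all. This contradiction excludes $3\le k<\infty$. ∎

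### A.3 Fully Invariant Divergences

**Proof of Proposition 1.**

*Step 1: partitions.* Let $Q,Q'\in\mathcal P$. For $0<j<n$, let $g_n\in\mathbb H$ send a $j/n$-quantile of $Q'$ to a $j/n$-quantile of $Q$. Then $Q\circ g_n\to Q'$ uniformly. For any continuous CDF $C$ on $[0,1]$, invariance and (D2) give $d(C\circ Q',Q')\le d(C\circ Q,Q)$. By symmetry, equality holds.

Cut $\mathbb R$ into consecutive intervals with positive $Q$-masses $\pi=(\pi_1,\dots,\pi_m)$ and conditional laws $Q_1,\dots,Q_m$. By the preceding paragraph,
$$J(\pi):=\sum_j\pi_j\,d(Q_j,Q)$$
depends only on $\pi$. If cell $j$ is subdivided in proportions $\pi^{(j)}$, then (D1) gives
$$J(\text{refinement})=J(\pi)+\sum_j\pi_jJ(\pi^{(j)}).\tag{5}$$
For a positive probability vector $p$ and $P_p=\sum_jp_jQ_j$, (D1) also gives
$$\sum_jp_j\,d(Q_j,Q)=J(p)+d(P_p,Q).\tag{6}$$
Averaging (6) over vectors $p$ with mean $\pi$ shows that $J$ is concave.

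By (D3), $c:=J(\frac12,\frac12)$ is finite. Concavity and $J\geq0$ give $J(t,1-t)\le2c$ for all $t$. By (5), $J$ is finite everywhere, so it is continuous on each open simplex.

*Step 2: $J$ is a multiple of entropy.* We adapt the grouping argument of Shannon (1948). Let $u(N)=J(1/N,\dots,1/N)$. By (5), $u(MN)=u(M)+u(N)$.

For $M\le N$, the common refinement of the two equipartitions cuts each of the $N$ cells into at most two pieces. So $u(M)\le u(N)+2c$. If $2^a\le N^b<2^{a+1}$, it follows that
$$(a-2)c\le b\,u(N)\le(a+3)c.$$
Letting $b\to\infty$ gives $u(N)=c\log_2N$. By (5), $J(p)=-c\sum_jp_j\log_2p_j$ for rational $p$, and by continuity for all $p$.

*Step 3: step densities.* By (6), the function $p\mapsto d(P_p,Q)-c\,\mathrm{KL}(P_p,Q)$ is affine. It vanishes at $\pi$ and is at least $-O(|p-\pi|^2)$ nearby, so it is identically zero. Thus $d(P,Q)=c\,\mathrm{KL}(P,Q)$ whenever $dP/dQ$ is a positive step function.

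*Step 4: the upper bound.* Given any $P,Q$, mix each with weight $1/n$ of a standard normal law, obtaining $P_n'$ and $Q_n$. Cut $\mathbb R$ at the points $j/n$ with $|j|\le n^2$, and put $P_n=\sum_IP_n'(I)\,Q_n(\cdot\mid I)$. Then $(P_n,Q_n)\to(P,Q)$, and $\mathrm{KL}(P_n,Q_n)\le\mathrm{KL}(P,Q)$ by data processing. Step 3 and (D2) give $d\le c\,\mathrm{KL}$.

*Step 5: the lower bound.* By Lemma 1(i), applied to both $d$ and KL, we may assume that $dP/dQ$ is bounded above and away from zero. Now let $P_n=\sum_IP(I)\,Q(\cdot\mid I)$, where the sum runs over $2^n$ intervals of equal $Q$-mass. Put $R_t=P_n+t(P-P_n)$ for $t$ in a neighborhood of $[0,1]$, and define
$$L(t)=d(R_t,Q)-d(R_t,P_n)-c\,\mathrm{KL}(R_t,Q)+c\,\mathrm{KL}(R_t,P_n).$$
All terms are finite by Step 4, and $L$ is affine by (D1). Step 3 gives $L(0)=0$, and Step 4 gives $L(t)\le c\,\mathrm{KL}(R_t,P_n)=O(t^2)$. Hence $L(1)=0$, and
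$$d(P,Q)\ge c\,\mathrm{KL}(P,Q)-c\,\mathrm{KL}(P,P_n).$$
The last term tends to zero by bounded martingale convergence. ∎

### A.4 The Classification and Its Consequences

**Proof of Theorem 2.** The map $r\mapsto\varphi_r$ is continuous into $\mathbb H$, so $\Gamma$ is path-connected. Fix $r_0$. For any $T\in\mathbb H$ we can write $\varphi_r=\psi\circ h_r\circ T$, with $\psi=\varphi_{r_0}\circ T^{-1}$ and $h_r\in T\Gamma T^{-1}$.

(a) A fixed-point-free element of $\mathbb H$ is conjugate to translation by $\pm1$. So the first three alternatives of Theorem 3 make $\varphi$ anchored, periodic and location–scale, respectively. Otherwise $\bar\Gamma=\mathbb H$, and the claim follows from (1) and Proposition 1.

(b) If a divergence $d'$ is invariant under every $h_r$, then $d(P,Q)=d'(P\circ T^{-1},Q\circ T^{-1})$ has distortion one and is safe. We choose $d'$ as follows.

- For location–scale scores, take $d'=d^{(1)}$.
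- For anchored scores, take $d'(P,Q)=\mathrm{KL}(P,Q)+(P(0)-Q(0))^2$.
- For periodic scores, take $d'(P,Q)=\mathrm{KL}(P,Q)+\mathrm{KL}(P^\circ,Q^\circ)$, where $P^\circ$ is the image of $P$ on $\mathbb R/\mathbb Z$. This is invariant because each $h_r$ induces a homeomorphism of the circle.

All three are strict divergences. The first is finite and positive on uniform laws with disjoint supports, so it is not a multiple of KL. In the other two, the added term vanishes on some pairs with $0<\mathrm{KL}<\infty$ and is positive on others. This part does not use path-connectedness.

(c) For an additive score, take $d'$ to be the CRPS divergence. Conversely, let $d$ be safe and strict, and suppose it vanishes at small scales.

Suppose a nonidentity $g\in\Gamma$ has a fixed point. Some component $W$ of the complement of its fixed set has a finite endpoint $z$. Replacing $g$ by $g^{-1}$ if necessary, $g^n\to z$ uniformly on compact subsets of $W$. For $P\ne Q$ compactly supported in $W$, (1) gives
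$$d(P,Q)=d(P\circ g^{-n},Q\circ g^{-n})\to0,$$
which contradicts strictness.

So $\Gamma$ acts freely. If it is trivial, $\varphi$ is additive. Otherwise all its orbits are open intervals, so it is transitive, and the Hölder–Solodov theorem conjugates it to a group of translations. ∎

**Proof of Corollary 1.** Measure labels in units of $\Delta$. The transition maps from the first prediction to the other two are
$$y\mapsto y+1\qquad\text{and}\qquad y\mapsto y+\min\{\max\{y,0\},1\}.$$
These are the standard generators of Thompson's group $F$ acting on the line. That group is transitive on increasing $j$-tuples of dyadic rationals for every $j$ (see Cannon et al., 1996, for the conjugate action on $(0,1)$). It is therefore dense in $\mathbb H$, and (1) and Proposition 1 apply.

With two predictions, $\Gamma$ has a single generator. This generator has a fixed point or is conjugate to a translation. So the score is anchored or additive, and the proof of Theorem 2(b) applies. ∎

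**Proof of Corollary 2.** For KL, we may assume that the base predictor has finite regret. Then $P_X=C_X\circ f[X]$, where $C_X$ is the conditional CDF of $f[X](Y)$ and $\mathbb EC_X=C$. The regrets before and after recalibration are $\mathbb E\,\mathrm{KL}(C_X,\mathrm{Unif})$ and $\mathbb E\,\mathrm{KL}(C_X,C)$. The second is no larger, by (D1).

Conversely, suppose recalibration never increases the expected divergence. Let $\varphi$ be the score with $\mathcal R=\mathbb H$ and $\varphi_r=r$. The lower bound of Theorem 1 uses only the comparisons (2), in which $q$ and $G$ are mutually absolutely continuous. In that situation, if $S\sim G$, then $q(S)$ has a continuous CDF $C$ with $C\circ q=G$. So isotonic calibration turns the distribution predictor $q\circ\varphi_{f(x)}$ into $G\circ\varphi_{f(x)}$. Hence (2) holds with $\rho=1$, which gives $\kappa=1$. Proposition 1 finishes the proof. ∎

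**Proof of Proposition 2.** By monotonicity, a $\lambda$-accurate $q_n$ is uniformly within $(1+\lambda)/(n+1)$ of the empirical CDF of the scores. By the Glivenko–Cantelli theorem, $q_n\to G$ uniformly almost surely. The claim follows from (D2) and Fatou's lemma. ∎
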